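# Sharp Convergence of Distributed Online Learning for Wide and Deep Graph Neural Networks without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wide and deep graph neural network (WD-GNN) of Gao, Gama and Ribeiro adapts at testing time by running distributed gradient descent on its linear part. Their tracking theorem assumes strongly convex Lipschitz losses, and its network constant is exponential in the number of nodes. The loss of a single node, however, is flat in most parameter directions. This paper analyzes the same recursion for smooth convex losses whose curvature appears only after summing over all nodes and a window of time. We bound the error of every node on time-varying graphs, for step sizes up to half the worst-case stability limit. We prove that the limiting error is sharp, up to an absolute constant, in all parameters simultaneously. The bound contains a term that grows with the step size and with the square of the time needed to cross the network, so faster updates can make tracking slower. For quadratic losses, we also show that the curvature condition is necessary.

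## 1. Introduction

A WD-GNN adds a linear graph filter to a nonlinear graph neural network. At testing time the nonlinear part is frozen, and each node retrains its copy of the filter by averaging with its neighbors and taking a local gradient step, as in [2]. The main theorem of Gao, Gama and Ribeiro [1, Theorem 3] bounds the limiting distance to the moving optimizer by

$$
\frac{C_B}{1-\hat m}+2\gamma C_\epsilon L\Big(\frac{\gamma C_s}{1-\hat m}+1\Big). \tag{1}
$$

Here $\gamma$ is the step size and $C_B$ is the drift of the optimizer per step. The constants $L$, $C_s$ and $C_c$ measure Lipschitz continuity, smoothness and strong convexity, and $1-\hat m\le\gamma C_c$. For $N$ nodes, connectivity period $C_d$ and smallest weight $\epsilon$, the network constant satisfies $C_\epsilon\ge N(N-1)C_d\,\epsilon^{-2C_d(N-1)}$. We write $\kappa=C_s/C_c$.

The hypotheses behind (1) are restrictive. No function is both Lipschitz and strongly convex on the whole space. Moreover, a node sees the filter only through its own output, so its loss is not strongly convex unless it is regularized.

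Sharper tracking results retain strong convexity. The centralized error $C_B/(\gamma C_c)$ is shown to be tight in [4]. The work in [5] treats the closely related diffusion recursion on a fixed graph with spectral gap $\rho$. It requires strongly convex local losses and $\gamma C_s=O(\rho/\kappa)$, and its bias is proportional to $\kappa\gamma/\rho$. The recent analysis in [6] also assumes that every sample loss is strongly convex.

For static problems, a bias proportional to $\sqrt\kappa$ follows from [7] for decentralized descent and from [8] for incremental descent. The step size is limited by the inverse mixing time in [7]. In [8] it is limited by the inverse cycle length when the summands are only convex. Expansions of the static bias appear in [9]. For averaging alone, the worst-case time scale is $N^2C_d/\epsilon$ [3].

Curvature that accumulates over time is known in adaptive filtering as persistent excitation [10]. Cooperative versions yield stability of distributed least-squares filters [11], [12]. For a single agent with quadratic losses in continuous time, the worst decay rate is known to deteriorate at large gain [13]. To our knowledge, the worst-case tracking error on a network has not been determined under such a condition. Our contributions are the following.

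**(C1)** *Convergence without strong convexity (Section 3.1).* We replace strong convexity by joint excitation over $H$ steps, and we bound the gradients only at the target. The limiting error of every node is at most an absolute constant times

$$
\frac{C_B}{\gamma C_c}+\big(\kappa C_B+\sqrt\kappa\,\gamma L\big)\Big(H+\frac{N^2C_d}{\epsilon}+\gamma C_s(H+NC_d)^2\Big).
$$

The only step size restriction is that $\gamma C_s$ not exceed the lower bound on the self-weights.

**(C2)** *Sharpness (Section 3.2).* We prove a matching lower bound in dimension two. This also determines the best constant step size up to absolute factors in the error.

**(C3)** *Necessity (Section 3.3).* For quadratic losses, bounded tracking error implies joint excitation.

Section 2 recalls the learning procedure and Section 4 concludes. The proofs are in the appendices.

## 2. Distributed Online Learning

Consider a graph signal $\mathbf X_t\in\mathbb R^{N\times F}$ with support matrix $\mathbf S_t$. The wide part of the WD-GNN is the filter $\sum_{k=0}^K\mathbf S_t^k\mathbf X_t\mathbf A_k$ with taps $\mathbf A_k\in\mathbb R^{F\times G}$. Stack the taps into a matrix $A$, viewed as a vector of dimension $d=(K+1)FG$ with Euclidean norm $|\cdot|$.

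With the deep part frozen, the output of node $i$ is $A^\top\phi_{i,t}$ plus a known offset. The feature vector $\phi_{i,t}$ collects the $i$th rows of $\mathbf X_t,\dots,\mathbf S_t^K\mathbf X_t$, scaled by the weight of the wide part. A convex cost of this output defines a convex local loss $J_{i,t}(A)$. The procedure of [1] is

$$
A_{i,t+1}=\sum_{j=1}^N[W_t]_{ij}A_{j,t}-\gamma\nabla J_{i,t}(A_{i,t}), \tag{2}
$$

where the weights $W_t$ are supported on the current graph. We analyze (2) without modification.

The Hessian of $J_{i,t}$ has rank at most $G$, and it vanishes at nodes that receive no feedback. Even the global loss can be degenerate. In the source localization experiment of [1], five nodes receive feedback while $(K+1)F=6$.

## 3. Convergence Analysis

### 3.1 Convergence under joint excitation

Fix an integer $H\ge1$, and call each set $\{kH,\dots,(k+1)H-1\}$ a *window*.

**Assumption 1.** Each $J_{i,t}:\mathbb R^d\to\mathbb R$ is convex and has a $C_s$-Lipschitz gradient.

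**Assumption 2.** There is a target sequence $A_t^*$ with $|\nabla J_{i,t}(A_t^*)|\le L$ for all $i,t$. For some $C_c>0$, every window $I$ satisfies

$$
\sum_{t\in I}|A_{t+1}^*-A_t^*|\le HC_B, \tag{3}
$$

$$
\frac1{NH}\sum_{t\in I}\sum_{i=1}^N\big[J_{i,t}(A_t^*+u)-J_{i,t}(A_t^*)\big]\ge\frac{C_c}{2}|u|^2\quad\text{for all }u\in\mathbb R^d. \tag{4}
$$

**Assumption 3.** We have $N\ge2$ and $0<\epsilon\le w\le1/2$. Each $W_t$ is doubly stochastic, its positive entries are at least $\epsilon$, and its diagonal entries are at least $w$. The links $\{i,j\}$ with $[W_t]_{ij}>0$, collected over any $C_d$ consecutive steps, form a connected graph.

We call (4) *joint excitation*. It holds with $H=1$ if the global loss is $C_c$-strongly convex with minimizer $A_t^*$. For the square loss, it holds whenever the average of $\phi_{i,t}\phi_{i,t}^\top$ over the nodes and each window is at least $C_cI$. The target can then be the least-squares solution of the window. If the labels come from a drifting filter without noise, the target can instead be that filter, with $L=0$.

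Assumption 3 follows from [1, Assumptions 3–5] with $w=\epsilon$. As in [2], the lower bound on the weights there is read on the links and the diagonal.

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\gamma C_s\le w$. Define*

$$
\tau=\frac{N^2C_d}{\epsilon},\qquad \Theta=H+\tau+\gamma C_s(H+NC_d)^2,\qquad T=\frac1{\gamma C_c}+\kappa\Theta. \tag{5}
$$

*There is an absolute constant $C$ for which the following statements hold.*

*(a) For every initialization and every $t\ge0$,*

$$
\max_i|A_{i,t}-A_t^*|\le C\Big(e^{-t/(CT)}\max_j|A_{j,0}-A_0^*|+C_BT+\sqrt\kappa\,\gamma L\,\Theta\Big). \tag{6}
$$

*(b) Suppose also that, for some $\rho\in(0,1]$, every product of $C_d$ consecutive weight matrices has squared norm at most $1-\rho$ on vectors with zero mean. Then the root-mean-square error over the nodes is bounded by the right side of (6), with $\Theta$ replaced there and in $T$ by*

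$$
\Theta_\rho=H+C_d/\rho+\gamma C_s\big(H^2+C_d^2/\rho\big). \tag{7}
$$

*Proof.* See Appendix A. ∎

To compare Theorem 1 with (1), take $H=1$. Bounded gradients and strong convexity already limit the error to $L/C_c$, so (1) is informative only if $\gamma C_sC_\epsilon\le1/2$. Since $C_\epsilon\ge\tau$, the limiting error in (6) is then

$$
O\Big(\frac{C_B}{\gamma C_c}+\sqrt\kappa\,\gamma L\,\frac{N^2C_d}{\epsilon}\Big).
$$

Thus $\sqrt\kappa\,\tau$ replaces $\kappa C_\epsilon$. Theorem 1 also applies to much larger steps, and to problems in which no instantaneous loss, local or global, is strongly convex.

**Remark 1.** The step size condition cannot be relaxed by more than a factor of two in general. Take two nodes with self-weights $w$ and losses $C_s|A|^2/2$. Their difference is multiplied by $2w-1-\gamma C_s$ at each step, so it diverges when $\gamma C_s>2w$.

**Remark 2.** The proof uses (4) only on the ball whose radius is the right side of (6) at $t=0$. Lipschitz losses are therefore covered when (4) holds on that ball.

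### 3.2 Sharpness of the bound

Fix $d$, $\gamma$ and all the constants in Assumptions 1–3. Let $\mathcal E$ be the supremum of $\limsup_t\max_i|A_{i,t}-A_t^*|$ over all losses, targets and weights that satisfy the assumptions, and over all initializations.

**Theorem 2.** *Let $d\ge2$, $N\ge3$, $\kappa\ge40$, $\epsilon\le1/4$ and $0<\gamma C_s\le w$. For all integers $H,C_d\ge1$ and all $C_B,L\ge0$,*

$$
\mathcal E\asymp\frac{C_B}{\gamma C_c}+\big(\kappa C_B+\sqrt\kappa\,\gamma L\big)\Theta, \tag{8}
$$

*where $\asymp$ denotes equality up to absolute constant factors. The lower bound is attained with quadratic losses, at every node and from every initialization.*

*Proof.* See Appendix B. ∎

The term $\gamma C_s(NC_d)^2$ in $\Theta$ comes from an interaction between flat losses and intermittent links. Large steps keep the error of each node close to the flat direction of its loss. If that direction turns slowly, the error follows it and loses almost no length. If nodes meet only when their errors agree, averaging removes nothing either.

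This occurs even when the global loss is strongly convex at every instant and $L=0$. It cannot occur when all local losses are $C_c$-strongly convex, because (2) is then a contraction with factor $1-\gamma C_c$.

Part (b) of Theorem 1 is also sharp in the worst case, for $\rho\le1/1152$. Take $\epsilon=1/4$ and $N=\lfloor(128\rho)^{-1/2}\rfloor$ in Theorem 2. Lemma 2 below gives the required contraction, and $\Theta\asymp\Theta_\rho$.

**Corollary 1.** *In the setting of Theorem 2, let $C_B>0$. Then*

$$
\inf_{0<\gamma\le w/C_s}\mathcal E\asymp\kappa C_B(H+\tau)+\kappa^{1/4}\sqrt{C_BL(H+\tau)/C_c}. \tag{9}
$$

*Proof.* The lower bound follows from (8), $\Theta\ge H+\tau$ and the inequality of arithmetic and geometric means. For the upper bound, take

$$
\gamma=\min\Big\{\frac1{C_s(H+\tau)},\ \Big(\frac{C_B}{\sqrt\kappa\,C_cL(H+\tau)}\Big)^{1/2}\Big\},
$$

omitting the second entry if $L=0$. This step is admissible and gives $\Theta\le2(H+\tau)$. ∎

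### 3.3 Necessity of joint excitation

Exponential stability of adaptive filters is classically tied to excitation [10], [12]. The corresponding converse holds for tracking with (2).

**Theorem 3.** *Fix $\gamma>0$, doubly stochastic matrices $W_t$, and symmetric matrices $0\preceq Q_{i,t}\preceq C_sI$. Consider the losses $J_{i,t}(A)=\frac12(A-A_t^*)^\top Q_{i,t}(A-A_t^*)$. Suppose that, for every target with $|A_{t+1}^*-A_t^*|\le1$, recursion (2) started at $A_{i,0}=A_0^*$ satisfies $|A_{i,t}-A_t^*|\le M$ for all $i,t$. Then (4) holds with $H=\lceil4M\rceil$ and $C_c=1/(4\gamma^2C_sM^2)$.*

*Proof.* See Appendix C. ∎

For these losses, under Assumption 3 and $\gamma C_s\le w$, joint excitation is therefore equivalent to a uniformly bounded tracking error.

## 4. Conclusions

Distributed retraining of the wide part of a WD-GNN tracks its target whenever the nodes jointly excite the parameters over time. We determined the worst-case error up to absolute constants, including its dependence on the network and on large step sizes. The optimality statements concern recursion (2) with a constant step size. They do not exclude better performance by other algorithms.

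## Appendix A. Proof of Theorem 1

For arrays $x=(x_1,\dots,x_N)$ of vectors, use the inner product $\langle x,y\rangle=N^{-1}\sum_ix_i^\top y_i$ and its norm $\|\cdot\|$. Write $\bar x$ for the mean and $x^\perp=x-\bar x$. A single vector is identified with a constant array. Set

$$
a=\gamma C_s,\qquad D_t(x)=\|x\|^2-\|W_tx\|^2\ge0 .
$$

By Lemma 2, any sequence $x_{t+1}=W_tx_t+p_t$ satisfies, on any interval $\mathcal I$ of $C_d$ consecutive times,

$$
\max_{t\in\mathcal I}\|x_t^\perp\|^2\le\alpha\sum_{t\in\mathcal I}D_t(x_t)+\beta\sum_{t\in\mathcal I}\|p_t\|^2 . \tag{10}
$$

Here $(\alpha,\beta)=(32N^2/\epsilon,\,8N^2C_d)$ in part (a), and $(\alpha,\beta)=(2/\rho,\,8C_d/\rho)$ in part (b).

Assumption 2 remains true when $H$ is replaced by a multiple. Replacing $H$ by $H\lceil C_d/H\rceil\le H+C_d$ changes $\Theta$ and $\Theta_\rho$ by at most an absolute factor, so we assume $H\ge C_d$. Put

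$$
\Theta_0=H+C_d\alpha+a(H^2+C_d\beta),\qquad \Lambda=1/a+\Theta_0,\qquad T_0=560\kappa\Lambda .
$$

Then $\Theta_0\asymp\Theta$ in part (a) and $\Theta_0\asymp\Theta_\rho$ in part (b). In both parts $T_0\asymp T$.

**The error recursion.** Let $e_{i,t}=A_{i,t}-A_t^*$, $g_{i,t}=\nabla J_{i,t}(A_t^*)$ and $\delta_t=A_{t+1}^*-A_t^*$. Define

$$
\psi_{i,t}(u)=J_{i,t}(A_t^*+u)-J_{i,t}(A_t^*)-g_{i,t}^\top u,\qquad h_{i,t}=\nabla\psi_{i,t}.
$$

The left side of (4) is minimized at $u=0$. Hence $\sum_{t\in I}\bar g_t=0$ on every window, and (4) also holds with $\psi_{i,t}(u)$ as the summand. With $h_t$ acting node by node,

$$
e_{t+1}=W_te_t-\gamma h_t(e_t)-\gamma g_t-\delta_t . \tag{11}
$$

The gradient $h$ of a convex $C_s$-smooth function satisfies $|h(u)-h(u')|^2\le C_s(h(u)-h(u'))^\top(u-u')$ [14, Theorem 2.1.5]. Consequently $u\mapsto u-h_{i,t}(u)/C_s$ is nonexpansive and fixes $0$. Now

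$$
W_tx-\gamma h_t(x)=(W_t-aI)x+a\big(x-h_t(x)/C_s\big),
$$

and $W_t-aI$ is nonnegative with row and column sums $1-a$. This map is therefore nonexpansive in $\|\cdot\|$. The same decomposition gives

$$
|e_{i,t+1}|\le\sum_j[W_t]_{ij}|e_{j,t}|+\gamma L+|\delta_t| . \tag{12}
$$

**Two step size regimes.** If $a\Theta_0\ge1$, set $v_t=0$, $f_t=\gamma g_t$, $\nu=0$ and $\xi=\gamma L$.

If $a\Theta_0<1$, we subtract the motion caused by the gradients at the target, adapting the moving reference points of [8]. Set $f_t=0$, $\xi=0$, $\nu=2\gamma L\Theta_0$, and

$$
v_0=0,\qquad v_{t+1}=W_tv_t-\gamma g_t .
$$

The mean $\bar v_t$ vanishes at the start of every window, so $|\bar v_t|\le H\gamma L$. By (10) with $p_t=0$, any $C_d$ consecutive averaging steps contract arrays of zero mean by $\sqrt{1-1/\alpha}\le1-1/(2\alpha)$. Summing the geometric series gives $\|v_t^\perp\|\le2\alpha C_d\gamma L$.

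In both regimes, $\|v_t\|\le\nu$, $\|f_t\|\le\xi$, and $\bar f_t$ sums to zero on each window. The array $z_t=e_t-v_t$ satisfies

$$
z_{t+1}=W_tz_t+p_t-\delta_t,\qquad p_t=-\gamma h_t(z_t+v_t)-f_t . \tag{13}
$$

We first study (13) on one window with the term $\delta_t$ deleted. Number its times $0,\dots,H-1$, abbreviate $h_t=h_t(z_t+v_t)$, and define

$$
B_t=\gamma\langle h_t,z_t+v_t\rangle,\qquad \Delta=\sum_t\big(D_t(z_t)+B_t\big),\qquad u=\bar z_0 .
$$

The gradient inequality above gives $\gamma^2\|h_t\|^2\le aB_t$.

**The oscillation within a window.** Let $P=\sum_t\|p_t\|^2$, so that $P\le2a\Delta+2H\xi^2$. Cover the window by subintervals of length $C_d$, using each time at most twice. Then (10) gives $\sum_t\|z_t^\perp\|^2\le2C_d(\alpha\Delta+\beta P)$. Also $|\bar z_t-u|^2\le HP$. Since $4\Theta_0/a\le\Lambda^2$,

$$
\sum_t\|z_t-u\|^2\le2C_d\alpha\Delta+(H^2+2C_d\beta)P\le\Omega,\qquad \Omega:=4\Lambda\Delta+H\Lambda^2\xi^2 . \tag{14}
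$$

**The energy balance.** Write $W_t=wI+(1-w)V_t$ with $V_t$ doubly stochastic. Expanding the square gives

$$
D_t(z)\ge w(1-w)\|z-V_tz\|^2=\frac{w}{1-w}\|z-W_tz\|^2 .
$$

By Young's inequality and $a\le w$,

$$
\begin{aligned}
\|z_{t+1}\|^2&=\|z_t\|^2-D_t(z_t)+2\langle p_t,z_t\rangle+2\langle p_t,W_tz_t-z_t\rangle+\|p_t\|^2\\
&\le\|z_t\|^2-\tfrac14D_t(z_t)+2\langle p_t,z_t\rangle+\tfrac4{3a}\|p_t\|^2 .
\end{aligned}
$$

We have $\|p_t\|^2\le\frac98aB_t+9\xi^2$ and

$$
2\langle p_t,z_t\rangle=-2B_t+2\gamma\langle h_t,v_t\rangle-2\langle f_t,z_t\rangle\le-\tfrac74B_t+4a\nu^2-2\langle f_t,z_t\rangle .
$$

Therefore

$$
\|z_{t+1}\|^2\le\|z_t\|^2-\tfrac14\big(D_t(z_t)+B_t\big)+4a\nu^2+12\xi^2/a-2\langle f_t,z_t\rangle . \tag{15}
$$

Since $\sum_t\langle f_t,u\rangle=0$, inequality (14) yields

$$
2\Big|\sum_t\langle f_t,z_t\rangle\Big|\le2\xi\sqrt{H\Omega}\le\frac{\Omega}{32\Lambda}+32H\Lambda\xi^2\le\frac\Delta8+33H\Lambda\xi^2 .
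$$

Summing (15) over the window, we obtain

$$
\|z_H\|^2\le\|z_0\|^2-\Delta/8+H\big(4a\nu^2+45\Lambda\xi^2\big). \tag{16}
$$

**The use of excitation.** Let $\psi=\psi_{i,t}$, let $y\in\mathbb R^d$, and put $h=\nabla\psi(y)$. Smoothness, together with $\psi(y)\le h^\top y$ and $|h|^2\le C_sh^\top y$, gives

$$
\psi(u)\le\psi(y)+h^\top(u-y)+\tfrac{C_s}2|u-y|^2\le\tfrac32h^\top y+C_s|u-y|^2 .
$$

Take $y=z_{i,t}+v_{i,t}$, multiply by $\gamma$, average over $i$ and sum over $t$. By (4) and (14),

$$
H|u|^2\le\kappa\big(3\Delta/a+4\Omega+4H\nu^2\big).
$$

For every $t$ in the window, $\|z_H-u\|\le\|z_t-u\|+\sqrt{HP}$. Hence $H\|z_H-u\|^2\le2\Omega+2H^2P\le4\Omega$. Since $\kappa\ge1$,

$$
H\|z_H\|^2\le2H|u|^2+8\Omega\le\kappa\big(70\Lambda\Delta+16H\Lambda^2\xi^2+8H\nu^2\big). \tag{17}
$$

Divide (17) by $T_0$ and add it to (16). The terms in $\Delta$ cancel. Using $1/\Lambda\le a$, we get

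$$
\Big(1+\frac H{T_0}\Big)\|z_H\|^2\le\|z_0\|^2+\frac H{T_0}b^2,\qquad b^2:=T_0\big(5a\nu^2+46\Lambda\xi^2\big). \tag{18}
$$

In the first regime, $\nu=0$ and $\Lambda\le2\Theta_0$. In the second, $\xi=0$ and $a\Lambda\le2$. In both, $b+\nu\le330\sqrt\kappa\,\gamma L\Theta_0$.

**Restoring the drift.** By (18), the triangle inequality in $\mathbb R^2$, and $H\le T_0$,

$$
(\|z_H\|-b)_+\le\Big(1+\frac H{T_0}\Big)^{-1/2}(\|z_0\|-b)_+\le\Big(1-\frac H{4T_0}\Big)(\|z_0\|-b)_+ .
$$

Each step of (13) is nonexpansive. By (3), restoring $\delta_t$ therefore moves the endpoint of a window by at most $HC_B$. Iterating over the windows, the true trajectory satisfies

$$
\|z_{kH}\|\le e^{-kH/(4T_0)}\|e_0\|+b+4T_0C_B . \tag{19}
$$

For $kH\le t<(k+1)H$, inequality (12) gives $\|e_t\|\le\|z_{kH}\|+\nu+H(\gamma L+C_B)$. This proves part (b), and it proves the bound of part (a) for $\|e_t\|$.

We used (4) only near $0$ and at $u=\bar z_{kH}$. Induction on $k$ in (19) therefore justifies Remark 2.

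**The error of each node.** Let $n=C_d\lceil8N^2/\epsilon\rceil\le9\Theta$. For $t\ge n$, iterate (12) over $n$ steps and apply the last statement of Lemma 1 to the array $(|e_{j,t-n}|)_j$. This gives

$$
\max_i|e_{i,t}|\le2\|e_{t-n}\|+n\gamma L+(n+2H)C_B .
$$

For $t<n$, the same bound holds with $\max_j|e_{j,0}|$ as its first term. Since $n\le9T$, both cases imply (6). ∎

## Appendix B. Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound take $d=2$. Further coordinates can be given the loss $C_c|\cdot|^2/2$ and a zero target.

All our instances are quadratic. The difference of two runs on such an instance solves (11) with $g_t=\delta_t=0$, so it tends to zero by Theorem 1. It thus suffices to exhibit one run with a large error. The right side of (8) is comparable to a sum of a bounded number of terms, so we may use a separate instance for each nonzero term.

Put $a=\gamma C_s$ and $\theta=\sqrt{10/\kappa}\le1/2$. We prescribe errors $e_{i,t}=Rm_{i,t}$ with $|m_{i,t}|\ge1$ and construct the losses afterwards. Call a pattern $m$ *exciting* if the projectors $I-m_{i,t}m_{i,t}^\top/|m_{i,t}|^2$ average to at least $(\theta^2/5)I$ over the nodes and each window. Call $f_{i,t}\in\mathbb R^2$ a *forcing* if one of the following holds:

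- $f_{i,t}=(C_B,0)$ for all $i,t$;
- $|f_{i,t}|\le\gamma L$, and $f$ sums to zero over the nodes and each window.

Define $r_{i,t}=(W_tm_t)_i-m_{i,t+1}$. By Lemma 3, an exciting pattern and a forcing give $\mathcal E\ge R$ provided that

$$
k_{i,t}:=Rr_{i,t}+f_{i,t}\quad\text{satisfies}\quad|k_{i,t}|^2\le\frac{aR}2\,k_{i,t}^\top m_{i,t}\quad\text{for all }i,t. \tag{20}
$$

We use three patterns. All their weight matrices have diagonal entries at least $1/2$.

**The path pattern.** When $C_d$ divides $t$, let $W_t$ be $I$ minus $\epsilon$ times the Laplacian of the path on $N$ nodes. Otherwise let $W_t=I$. The vector $s_i=\cos(\pi(i-\frac12)/N)$ has mean $0$ and mean square $1/2$. It is an eigenvector of the first matrix with eigenvalue $1-\lambda$, where $\lambda=2\epsilon(1-\cos(\pi/N))\le1/4$.

Set $\omega=\lambda/C_d\le10/\tau$. Let $c_t=1-\lambda+j\omega$, where $j\in\{1,\dots,C_d\}$ and $j\equiv t\pmod{C_d}$. Then

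$$
m_{i,t}=(1,\theta c_ts_i)\qquad\text{gives}\qquad r_{i,t}=(0,-\theta\omega s_i).
$$

Since $3/4\le c_t\le1$, the quadratic form of the average projector at $u\in\mathbb R^2$ is at least

$$
\frac{u_2^2+\theta^2c_t^2u_1^2/2}{1+\theta^2}\ge\frac{\theta^2}5|u|^2 .
$$

The pattern is therefore exciting.

**Two rotating patterns.** Both have the form $m_{i,t}=(\ell_{i,t},\theta s_{i,t})$ with $\ell_{i,t}=(1-\theta^2s_{i,t}^2)^{1/2}$.

The *temporal* pattern requires $H\ge3$. Keep the weights above and set $s_{i,t}=\cos\omega t$ with $\omega=2\pi/H$.

The *ring* pattern requires $C_d\ge2$. Index the nodes modulo $N$, let $q=\lfloor C_d/2\rfloor$, and set

$$
s_{i,t}=\cos(2\pi i/N+\omega t),\qquad\omega=\frac{\pi}{Nq}\asymp\frac1{NC_d}.
$$

At time $t=jq$, let $W_t$ be the average of $I$ and the permutation matrix of $i\mapsto-i-j$. At other times let $W_t=I$. Any $C_d$ consecutive steps contain two successive reflections. Their composition is a shift by one, so Assumption 3 holds. Nodes paired at time $jq$ have the same value of $s$.

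In both patterns $W_tm_t=m_t$ and $|m_{i,t}|=1$. The map $s\mapsto m$ is $2\theta$-Lipschitz, so

$$
|r_{i,t}|\le2\theta\omega,\qquad r_{i,t}^\top m_{i,t}\ge0 . \tag{21}
$$

Over the nodes and each window, $s$ has mean $0$ and mean square $1/2$. Since $0\le1-\ell\le\theta^2$,

$$
(\ell u_2-\theta su_1)^2\ge\tfrac12(u_2-\theta su_1)^2-\theta^4u_2^2 .
$$

The right side averages to at least $\theta^2|u|^2/4$, so both patterns are exciting.

**(i) The term $C_B/(\gamma C_c)$.** Take $J_{i,t}(A)=C_c|A-A_t^*|^2/2$ and $A_t^*=-t(C_B,0)$. The constant error $(C_B/(\gamma C_c),0)$ solves the recursion. Hence $\mathcal E\ge\kappa C_B/a$.

**(ii) The term $\kappa C_B\tau$.** Use the path pattern. If $a<4\omega$, then $\tau<40/a$ and (i) suffices. Otherwise take $f=(C_B,0)$ and $R=C_B/(2\theta^2\omega)$. Then $k^\top m\ge C_B/2$ and

$$
|k|^2\le C_B^2+R^2\theta^2\omega^2\le RC_B\omega\le aRC_B/4 .
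$$

Thus (20) holds, and $\mathcal E\ge R\ge\kappa C_B\tau/200$.

**(iii) The terms $\sqrt\kappa\,\gamma L\tau$ and $\sqrt\kappa\,\gamma LH$.** In the path and temporal patterns, $r$ sums to zero over the nodes and each window. Take $R=\gamma L/(2\theta\omega)$ and $f=-Rr$. This is a forcing and $k=0$, so (20) holds. The two values of $\omega$ give the two terms.

**(iv) The terms containing $aH^2$ and $a(NC_d)^2$.** Use either rotating pattern. We claim that, up to an absolute constant,

$$
\mathcal E\gtrsim\big(\kappa C_B+\sqrt\kappa\,\gamma L\big)\,a/\omega^2 . \tag{22}
$$

Suppose first that $a<96\omega$. Then $a/\omega^2\le96^2/a$ and $a/\omega^2\le96/\omega$. Moreover, $1/\omega\le H$ in the temporal pattern and $1/\omega\le\tau$ in the ring pattern. So (22) follows from (i) and (iii).

Now let $a\ge96\omega$. Suppose a forcing satisfies $f^\top m\ge\eta$ and $|f|\le6\eta/\theta$ for some $\eta>0$, and take $R=a\eta/(32\theta^2\omega^2)$. By (21), $k^\top m\ge\eta$ and

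$$
|k|^2\le8R^2\theta^2\omega^2+72\eta^2/\theta^2\le\frac{aR\eta}4+\frac{aR\eta}4 .
$$

Thus (20) holds. The forcing $f=(C_B,0)$ qualifies with $\eta=C_B/2$ and gives $R=\kappa C_Ba/(640\omega^2)$. For the other term take

$$
f_{i,t}=\frac{\gamma L}3\big(\theta(1-2s_{i,t}^2),\ 2s_{i,t}\big).
$$

It has norm at most $\gamma L$, and it sums to zero because $s$ has mean $0$ and mean square $1/2$. Also

$$
f^\top m=\frac{\gamma L\theta}3\big(\ell+2s^2(1-\ell)\big)\ge\frac{\gamma L\theta}6 .
$$

So it qualifies with $\eta=\gamma L\theta/6$ and gives $R=\gamma La/(192\theta\omega^2)$. This proves (22).

**The remaining cases.** If $H\le2$, then $H+aH^2\le\tau$. If $C_d=1$, then $a(NC_d)^2\le\tau$. The terms for which a rotating pattern is unavailable are therefore covered by the path pattern. Finally, $\kappa C_BH\le\frac12\kappa C_B(1/a+aH^2)$ is covered by the terms already treated. This proves (8). ∎

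## Appendix C. Proof of Theorem 3

Fix a unit vector $u$ and take $A_t^*=-tu$. The mean error satisfies

$$
\bar e_{t+1}=\bar e_t+u-\frac\gamma N\sum_iQ_{i,t}e_{i,t}.
$$

Let $\bar Q$ be the average of $Q_{i,t}$ over the nodes and a window of length $H=\lceil4M\rceil$. Sum the recursion over that window and take the inner product with $u$. By the Cauchy–Schwarz inequality,

$$
\frac H2\le H-2M\le\frac\gamma N\sum_{t,i}u^\top Q_{i,t}e_{i,t}\le\gamma H\,(u^\top\bar Qu)^{1/2}\,C_s^{1/2}M .
$$

Hence $u^\top\bar Qu\ge1/(4\gamma^2C_sM^2)$ for every unit vector $u$, which is (4). ∎

## Appendix D. Auxiliary Lemmas

For Lemmas 1 and 2, let Assumption 3 hold and let $x_{t+1}=W_tx_t+p_t$ on $C_d$ consecutive times, numbered $0,\dots,C_d-1$. Put $\mathcal D=\sum_tD_t(x_t)$ and $\Pi=\sum_t\|p_t\|$. The first lemma plays the role of the cut argument in [3], but it allows vector states that move between communications.

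**Lemma 1.** *We have*

$$
\max_{i,j}|x_{i,C_d}-x_{j,C_d}|\le N\sqrt{8\mathcal D/\epsilon}+N\Pi .
$$

*Consequently, any product $\Phi$ of $C_d\lceil8N^2/\epsilon\rceil$ consecutive weight matrices satisfies $\max_i|(\Phi x)_i|\le2\|x\|$ for every array $x$.*

*Proof.* Let $y_t=W_tx_t$. Double stochasticity gives

$$
ND_t(x_t)=\sum_{i,j}[W_t]_{ij}\,|x_{j,t}-y_{i,t}|^2 . \tag{23}
$$

Call the connected components of the links used at times $0,\dots,t-1$ the *clusters* at time $t$. Let $\Gamma_t$ be the sum, over these clusters $U$, of the diameters of $\{x_{i,t}:i\in U\}$. Then $\Gamma_0=0$, and $\Gamma_{C_d}$ is the quantity to be bounded.

Consider a cluster $U$ at time $t+1$. For $i\in U$, the point $y_{i,t}$ is a convex combination of the points $x_{j,t}$ with $j\in U$. Hence the diameter of the states in $U$ grows by at most $\sum_{i\in U}|p_{i,t}|$ during step $t$.

The set $U$ is a union of clusters from time $t$. Join them into a tree by selecting links $(i,j)$ with $[W_t]_{ij}\ge\epsilon$. For each selected link,

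$$
|x_{i,t}-x_{j,t}|\le|x_{j,t}-y_{i,t}|+|x_{i,t}-y_{i,t}| .
$$

A simple path in the tree visits each old cluster at most once, and each node lies on at most two of its links. Let $\mathcal L_t$ be the set of all links $(i,j)$ selected at time $t$, together with the corresponding pairs $(i,i)$. It follows that

$$
\Gamma_{t+1}\le\Gamma_t+2\sum_{(i,j)\in\mathcal L_t}|x_{j,t}-y_{i,t}|+N\|p_t\| .
$$

Exactly $N-1$ links are selected in total, so $\sum_t|\mathcal L_t|\le2N$. Every pair in $\mathcal L_t$ has weight at least $\epsilon$. Summing over $t$ and applying Cauchy–Schwarz with (23) proves the first claim.

For the second claim, take $p_t=0$ on $\lceil8N^2/\epsilon\rceil$ successive intervals. Their values of $\mathcal D$ sum to at most $\|x\|^2$, so one of them ends with diameter at most $\|x\|$. Further averaging cannot increase the diameter, and the mean remains $\bar x$, with $|\bar x|\le\|x\|$. ∎

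**Lemma 2.** *Inequality (10) holds with $(\alpha,\beta)=(32N^2/\epsilon,\,8N^2C_d)$. Under the hypothesis of Theorem 1(b), it also holds with $(\alpha,\beta)=(2/\rho,\,8C_d/\rho)$.*

*Proof.* We have $\|x_t^\perp\|^2\le(\|x_{t+1}^\perp\|+\|p_t\|)^2+D_t(x_t)$. Backward induction and Lemma 1 give

$$
\|x_t^\perp\|\le\big(\|x_{C_d}^\perp\|^2+\mathcal D\big)^{1/2}+\Pi\le4N\sqrt{\mathcal D/\epsilon}+2N\Pi .
$$

Squaring and using $\Pi^2\le C_d\sum_t\|p_t\|^2$ proves the first claim.

For the second, note that $(\sum_tD_t(x_t))^{1/2}$ is a seminorm on sequences. The sequence $x$ is the sum of the unperturbed trajectory started from $x_0$ and the unperturbed trajectories started from each $p_s$ at time $s+1$. Along an unperturbed trajectory, the sum of the $D_t$ telescopes. The first trajectory therefore has seminorm at least $\sqrt\rho\,\|x_0^\perp\|$, and the one started from $p_s$ has seminorm at most $\|p_s\|$. Thus $\sqrt\rho\,\|x_0^\perp\|\le\sqrt{\mathcal D}+\Pi$, and

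$$
\|x_t^\perp\|\le\|x_0^\perp\|+\Pi\le\rho^{-1/2}\big(\sqrt{\mathcal D}+2\Pi\big).
$$

Squaring completes the proof. ∎

**Lemma 3.** *In the notation of Appendix B, let $m$ be exciting, let $f$ be a forcing, and let (20) hold for some $R>0$. Then there are quadratic losses and a target satisfying Assumptions 1–2 for which $e_{i,t}=Rm_{i,t}$ is the error of a run of (2).*

*Proof.* We use the secant formula of the BFGS method. Omitting the indices $i,t$, set

$$
\gamma Q=\frac{kk^\top}{R\,k^\top m}+\frac a2\Big(I-\frac{mm^\top}{|m|^2}\Big),
$$

where the first term is dropped if $k=0$. Then $\gamma Q(Rm)=k$, and (20) gives $0\preceq Q\preceq C_sI$. Since $m$ is exciting, the average of $Q$ over the nodes and each window is at least $(C_s\theta^2/10)I=C_cI$.

For the first kind of forcing, take $A_t^*=-t(C_B,0)$ and $g_{i,t}=0$. For the second, take $A_t^*=0$ and $g_{i,t}=-f_{i,t}/\gamma$. The losses

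$$
J_{i,t}(A_t^*+u)=\tfrac12u^\top Q_{i,t}u+g_{i,t}^\top u
$$

satisfy Assumptions 1–2. Their error recursion is $e_{i,t+1}=(W_te_t)_i-\gamma Q_{i,t}e_{i,t}+f_{i,t}$. At $e_t=Rm_t$, its right side equals $R(W_tm_t)_i-Rr_{i,t}=Rm_{i,t+1}$. ∎
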